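# Goodness-of-fit tests for transient departures from sparse distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A record of $n$ independent categorical observations may fit a given distribution $p$ as a whole and still depart from it during an unknown window of length $\ell$. We find the smallest total variation distance at which every such departure can be detected at level $\alpha$, including the constant. It is the value $\varepsilon^*$ of a convex program over mixed Poisson distributions. Suppose that $\max_i p_i\to0$ and $L=\log(n/(\alpha\ell))\to\infty$. For each fixed $\delta\in(0,1)$, one test, which knows neither the position nor the length of the window, has power tending to one at distance $(1+\delta)\varepsilon^*$. No test has worst-case power above $\alpha+o(1)$ at distance $(1-\delta)\varepsilon^*$. There is no further condition on the number of cells or on the expected frequencies. The distribution inside the window may be constant, or may vary with a heterogeneity index of order $o(L)$. We evaluate $\varepsilon^*$ in several regimes and obtain the same boundary for sequential monitoring.

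## 1. Introduction

Suppose that each of $n$ independent trials falls into one of $k$ cells, and that the cell probabilities are claimed to be given positive numbers $p=(p_1,\dots,p_k)$. With observed frequencies $o_i$ and expected frequencies $e_i=np_i$, the usual check is Pearson's [17] statistic $\sum_i(o_i-e_i)^2/e_i$. When $k$ grows with $n$, normal limits for this statistic were obtained by Holst [12] and by Rempała and Wesołowski [18], among others. Haberman [10] showed that the test can be badly biased when the $e_i$ are small and unequal, and Zelterman [22] studied the statistic with its linear part removed. Chang, Li and Qi [4] proved a joint normal limit for the quadratic and linear parts and built new tests from it.

The data analysis in [4] raises a question that these limit theorems do not answer. The data are $2919$ daily lottery draws from $1000$ possible numbers. The whole record passes the test comfortably, but one of its eight years fails it, even after a Bonferroni correction. In general one does not know when a fault begins, how long it lasts or which cells it affects. Which faults can then be detected, and by what test?

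Much is known when the departure affects the whole sample. Paninski [16] found the detectable total variation distance for equiprobable cells. Valiant and Valiant [20] found it for arbitrary $p$; see also Balakrishnan and Wasserman [2]. Small error probabilities were treated by Diakonikolas et al. [6] and, for each individual $p$, in [19]. These results hold up to constant factors. For equiprobable cells, sharp constants in particular regimes are due to Huang and Meyn [13], Gupta and Price [9] and Kipnis [14].

The closest work is that of Dang, McKelvie, Valiant and Wang [5]. For one sample of Poisson size and arbitrary $p$, they optimize Chernoff bounds over statistics of the form $\sum_i f_i(o_i)$. They arrive at likelihood ratios of two-point Poisson mixtures, and show that their test is optimal to the extent that these Chernoff bounds are tight. Our window statistic has the same form, and our duality argument is in the spirit of theirs.

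For a scalar signal on an unknown window, the penalty $\log(n/\ell)$ and the use of a sparse family of windows are well established; see Dümbgen and Spokoiny [7], Arias-Castro et al. [1] and Chan and Walther [3]. Changes in a high-dimensional normal mean were studied by Enikeeva and Harchaoui [8] and Liu et al. [15]. No single limit theorem describes a categorical record in this way. A short window contains only a few repeated values, a long one has nearly normal counts, and for unequal $p_i$ both kinds of cells occur in the same window.

In this paper we obtain one detection boundary, with its exact constant, that covers all these cases. It requires only that $\max_ip_i\to0$ and $n/(\alpha\ell)\to\infty$. The main work is to show that the upper and lower bounds meet uniformly over all configurations of expected frequencies. The result also covers departures that vary moderately inside the window. For $\ell=n$ and $\alpha\to0$, it gives the sharp constant in the separation distance of [20], with a fixed sample size.

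Section 2 states the results. Section 3 evaluates the boundary for the lottery record of [4], and Section 4 contains some concluding remarks. The proofs are in the Appendix.

## 2. Main results

Let $X_1,\dots,X_n$ be independent, and let $q_j=(q_{j1},\dots,q_{jk})$ be the distribution of $X_j$. The null hypothesis $H_0$ is that $q_j=p$ for all $j$. We write $\|q-p\|=\frac12\sum_i|q_i-p_i|$, $p_{\max}=\max_ip_i$ and $p_{\min}=\min_ip_i$.

A *window* is a set $I\subset\{1,\dots,n\}$ of consecutive integers, and $\ell$ denotes its length. A *departure on $I$* is an alternative with $q_j=p$ for $j\notin I$. Its average and its heterogeneity index are
$$
\bar q=\frac1\ell\sum_{j\in I}q_j,\qquad h=\sum_{i=1}^k\frac{\sum_{j\in I}q_{ji}^2}{\sum_{j\in I}q_{ji}}\ \ge1, \tag{2.1}
$$
where $0/0=0$. We call the departure *steady* if all $q_j$, $j\in I$, equal the same $q$. In that case $h=1$. In general $h\le\sum_i\max_{j\in I}q_{ji}$. Thus $h\le K$ if $q_{ji}\le Kp_i$ for all $i$ and $j$, or if all $q_j$ are mixtures of the same $K$ distributions.

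Let $P_x$ be the Poisson distribution with mean $x$. For a nonnegative random variable $\xi$ with finitely many values, let $P_\xi$ be the corresponding mixed Poisson distribution, and put
$$
D_\lambda(\xi)=\sum_{N\ge0}P_\xi(N)\log\frac{P_\xi(N)}{P_\lambda(N)}.
$$
For real $\ell,L>0$ define
$$
\varepsilon^*(p,\ell,L)=\sup\Big\{\frac1{2\ell}\sum_{i=1}^k\mathbb E|\xi_i-\ell p_i|\ :\ \sum_{i=1}^k\mathbb E\xi_i=\ell,\ \ \sum_{i=1}^kD_{\ell p_i}(\xi_i)\le L\Big\}. \tag{2.2}
$$
This is a convex program in the distributions of the $\xi_i$. Our first theorem holds for every sample size and every $p$.

**Theorem 2.1.** *For each $\delta\in(0,1)$ there are constants $c>0$ and $C\ge3$, depending only on $\delta$, with the following property. For all $n$, $p$ and $\alpha\in(0,1)$ there is a test of size at most $\alpha$ whose type II error is at most $\exp(Ch-cL)$ against every departure, on any window of any length $\ell$, that satisfies*
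$$
\|\bar q-p\|\ge(1+\delta)\,\varepsilon^*(p,\ell,L),\qquad L=\log\frac{Cn}{\alpha\ell}. \tag{2.3}
$$

For sparse distributions the boundary cannot be lowered, even if $\ell$ is known and the departure is steady.

**Theorem 2.2.** *Let $p$, $\ell\in\{1,\dots,n\}$ and $\alpha\in(0,1)$ depend on $n$, and assume that*
$$
p_{\max}\to0\quad\text{and}\quad L_n:=\log\frac n{\alpha\ell}\to\infty. \tag{2.4}
$$
*Fix $\delta\in(0,1)$. For any sequence of tests of size at most $\alpha$, the infimum of the power over steady departures of length $\ell$ with $\|q-p\|\ge(1-\delta)\varepsilon^*(p,\ell,L_n)$ is at most $\alpha+o(1)$.*

By Lemma A.1, the constant $C$ in (2.3) changes $\varepsilon^*$ only by a factor $1+o(1)$ when $L_n\to\infty$. Hence, under (2.4), $\varepsilon^*(p,\ell,L_n)$ is the exact detection boundary for departures with $h=o(L_n)$. The second condition in (2.4) holds for fixed $\alpha$ and $\ell=o(n)$. It also holds in the ordinary goodness-of-fit problem, where $\ell=n$, if $\alpha\to0$.

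Some bound on $h$ is necessary. Take the $q_j$, $j\in I$, to be point masses at cells drawn independently from $p$. Averaged over this choice, the data have exactly their null distribution, although $\|\bar q-p\|\ge1-\ell p_{\max}$.

The same boundary applies when the trials are monitored as they arrive.

**Corollary 2.1.** *Suppose that the distribution changes permanently from $p$ to $q$ after an unknown trial $j_0$. Consider stopping times $\nu$ with $P(\nu\le n)\le\alpha$ under $H_0$.*

*(i) With $\delta,c,C$ as in Theorem 2.1, one such stopping time satisfies $P(\nu>j_0+\ell)\le\exp(C-cL)$ for all $j_0$, $q$ and $\ell\le n-j_0$ for which (2.3) holds with $\bar q=q$.*

*(ii) Under (2.4), every such stopping time has $P(\nu\le j_0+\ell)\le\alpha+o(1)$ for some $j_0\le n-\ell$ and some $q$ with $\|q-p\|\ge(1-\delta)\varepsilon^*(p,\ell,L_n)$.*

We now evaluate the boundary. The first result is exact.

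**Theorem 2.3.** *The supremum in (2.2) may be restricted to variables $\xi_i$ with at most two values. If $p_1=\dots=p_k$ and $\lambda=\ell/k$, then $\varepsilon^*(p,\ell,L)$ is the supremum of those $\varepsilon\in(0,1)$ for which $kD_\lambda(\xi)\le L$ for some $\pi\in(0,1-\varepsilon]$, where*
$$
\xi=\begin{cases}\lambda(1+\varepsilon/\pi)&\text{with probability }\pi,\\ \lambda(1-\varepsilon/(1-\pi))&\text{with probability }1-\pi.\end{cases}
$$

Over a wide range only pairs of equal observations matter. Put $\kappa(x)=(1+x)\log(1+x)-x$ and
$$
\chi(y)=\begin{cases}4y^2,&0\le y\le1/2,\\ y/(1-y),&1/2<y<1,\end{cases}\qquad F(y)=\kappa(\chi(y)).
$$
These functions also govern the error exponents of Huang and Meyn [13] for equiprobable cells. Define
$$
\tilde\varepsilon(p,\ell,L)=\sup\Big\{\sum_{i=1}^kp_iy_i\ :\ 0\le y_i<1,\ \ \frac{\ell^2}2\sum_{i=1}^kp_i^2F(y_i)\le L\Big\}. \tag{2.5}
$$

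**Theorem 2.4.** *Along any sequence of $(p,\ell,L)$ with*
$$
L\sqrt{1+\ell p_{\max}}=o(\ell\tilde\varepsilon), \tag{2.6}
$$
*we have $\varepsilon^*/\tilde\varepsilon\to1$.*

**Corollary 2.2.** *Let $S=\sum_ip_i^{2/3}$.*

*(i) If $L=o(\ell^2Sp_{\min}^{4/3})$ and $L=o(Sp_{\max}^{-2/3})$, then*
$$
\varepsilon^*(p,\ell,L)\sim\Big(\frac{LS^3}{4\ell^2}\Big)^{1/4}.
$$

*(ii) If $k=o(L)$ and $L=o(\ell)$, then $\varepsilon^*(p,\ell,L)\sim\sqrt{L/(2\ell)}$.*

The quantity $S$ is the functional found by Valiant and Valiant [20]. For equiprobable cells $S^3=k$, and the conditions in (i) become $L=o(\ell^2/k)$ and $L=o(k)$. For fixed $\alpha$ and $\ell=o(n)$, the boundary in that range is $\{k\log(n/\ell)/(4\ell^2)\}^{1/4}$.

Part (ii) shows that the condition $p_{\max}\to0$ cannot be omitted from Theorem 2.2. For $p=(0.1,0.9)$, $L\to\infty$ and $L=o(\ell)$, the usual scan of binomial counts has boundary $\sqrt{0.18L/\ell}$, which is below $\varepsilon^*$.

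## 3. An application to the lottery record

The record in [4] has $n=2919$ and $k=1000$ equiprobable cells. Here $\tilde\varepsilon$ solves $\ell^2F(\tilde\varepsilon)=2kL$. With $\alpha=0.05$ and $L=\log(n/(\alpha\ell))$ we obtain the following values.

| Length $\ell$ in days | 91 | 182 | 365 | 730 | 2919 |
|---|---|---|---|---|---|
| $L$ | 6.46 | 5.77 | 5.07 | 4.38 | 3.00 |
| $\tilde\varepsilon$ | 0.69 | 0.49 | 0.32 | 0.22 | 0.10 |

Since $L$ is moderate, these are first-order approximations and not finite-sample guarantees. They do explain how the two findings of [4] can occur together. A fault lasting one year becomes detectable at a distance of about $0.32$. Such a fault moves the pooled distribution by only $0.04$, well below the value $0.10$ for the whole record.

## 4. Concluding remarks

Under (2.4), the program (2.2) gives the exact total variation boundary for transient departures with $h=o(L_n)$. Not knowing the position of the window replaces $\log(1/\alpha)$ by $\log(n/(\alpha\ell))$. Not knowing its length costs nothing more to first order.

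We have assumed that $p$ is specified and that the trials are independent. We have not determined the best exponent of the type II error above the boundary, or the limiting power on the boundary itself. The constants in Theorem 2.1 have not been optimized.

## Appendix: Proofs of the Main Results

Write $\lambda_i=\ell p_i$ and $\Delta(\ell,L)=\ell\,\varepsilon^*(p,\ell,L)$. A family $(\xi_i)$ satisfying the constraints in (2.2) is called *feasible*. Its *deviation* is $\sum_i\mathbb E(\xi_i-\lambda_i)_+=\sum_i\mathbb E(\lambda_i-\xi_i)_+$, and $\Delta$ is the supremum of the deviation.

We use $\mathbb E_x$ and $\mathbb E_\xi$ for expectations over a count $N$ with distribution $P_x$ and $P_\xi$. The divergence of $P_x$ from $P_\lambda$ is $d(x,\lambda)=x\log(x/\lambda)-x+\lambda$. The following facts are standard:
$$
\frac{(x-\lambda)^2}{2\max(x,\lambda)}\le d(x,\lambda)\le\frac{(x-\lambda)^2}\lambda; \tag{A.1}
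$$
$$
D_\lambda(\xi)\ge\mathbb E_\xi\varphi(N)\quad\text{whenever }\mathbb E_\lambda e^{\varphi(N)}\le1; \tag{A.2}
$$
$$
D_\lambda(\xi)=D_m(\xi)+d(m,\lambda),\quad\text{where }m=\mathbb E\xi; \tag{A.3}
$$
$$
0\le\mathbb E\,d(\xi,\lambda)-D_\lambda(\xi)\le\log2\quad\text{if $\xi$ has at most two values}. \tag{A.4}
$$
The difference in (A.4) is the mutual information of $\xi$ and $N$. The divergence $D_\lambda(\xi)$ is convex in the distribution of $\xi$. It does not increase when both Poisson counts are thinned, or when an independent Poisson count is added to both.

The Charlier polynomials $C_j$, defined by
$$
(1+z/\sqrt\lambda)^Ne^{-\sqrt\lambda z}=\sum_{j\ge0}C_j(N)\frac{z^j}{\sqrt{j!}}, \tag{A.5}
$$
form an orthonormal basis of $L^2(P_\lambda)$.

Given $\lambda$ and a variable $\xi$ that is not identically zero, set
$$
R(N)=\frac{P_\xi(N)}{P_\lambda(N)}=\mathbb E\big[e^{\lambda-\xi}(\xi/\lambda)^N\big],\qquad f=\log R,\qquad g(x)=\mathbb E_xf(N).
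$$
Then $f$ grows at most linearly, $\mathbb Eg(\xi)=D_\lambda(\xi)$, and $g(\lambda)\le0$ by Jensen's inequality. With $\nabla f(N)=f(N+1)-f(N)$, we have
$$
g'(x)=\mathbb E_x\nabla f(N),\qquad\nabla f(N)=\log\frac{\mathbb E(\xi\mid N)}\lambda. \tag{A.6}
$$

**Lemma A.1.** *(a) The functions $f$ and $g$ are convex. If $\xi$ is a conditional expectation of $\xi'$, and both have finitely many values, then $D_\lambda(\xi)\le D_\lambda(\xi')$.*

*(b) For $0<\rho\le1$, both $\Delta(\rho\ell,L)$ and $\Delta(\ell,\rho L)$ lie between $\rho\Delta(\ell,L)$ and $\Delta(\ell,L)$. Moreover, $\frac12\min(\ell,\sqrt{\ell L})\le\Delta(\ell,L)\le\ell$.*

*Proof.* (a) The Cauchy–Schwarz inequality gives $R(N+1)^2\le R(N)R(N+2)$. Thus $f$ is convex and $g''(x)=\mathbb E_x\nabla^2f\ge0$. By (A.2) and Jensen's inequality,
$$
D_\lambda(\xi')\ge\mathbb Eg(\xi')\ge\mathbb Eg(\xi)=D_\lambda(\xi).
$$
If $\xi$ is identically zero, so is $\xi'$, and there is nothing to prove.

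(b) By thinning, $\xi_i\mapsto\rho\xi_i$ maps feasible families for $\ell$ to feasible families for $\rho\ell$. By adding Poisson counts, $\xi_i\mapsto\xi_i+(1-\rho)\lambda_i$ does the reverse, and it preserves the deviation. Replacing $\xi_i$ by $\lambda_i$ with probability $1-\rho$ multiplies the deviation by $\rho$ and the divergence by at most $\rho$. Monotonicity in $L$ and the bound $\Delta\le\ell$ are clear.

For the lower bound, take $\xi_i=\lambda_i(1\pm y)$ with equal probabilities and $y=\min(1,\sqrt{L/\ell})$. This family is feasible by (A.1) and (A.4). ∎

From now on $\eta\in(0,1/20]$ is fixed. We call $\xi$ *admissible* for $\lambda$ if it takes an upper value $v\ge\lambda$ with probability $\pi\in[\eta,1-\eta]$, and a lower value $u\in[\eta\lambda,\lambda]$ otherwise. The case $u=v=\lambda$ is allowed. For such a variable put
$$
w=\max(v-\lambda,\lambda-u),\qquad\theta=\frac w{\sqrt\lambda},\qquad D=D_\lambda(\xi),\qquad\psi_\sigma(x)=-\frac1\sigma\log\mathbb E_xe^{-\sigma f(N)}.
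$$
The next lemma is the source of all uniformity in $p$ and $\ell$, because its constants do not depend on $\lambda$.

**Lemma A.2.** *Let $\xi$ be admissible with $v\le K\lambda$. With constants depending only on $\eta$ and $K$, the following hold.*

*(i) $D\ge c\min(\theta^2,\theta^4)$.*

*(ii) $\mathbb E_\xi f^2\le C(D+D^2)$.*

*(iii) For $0<\sigma\le1$, the function $\psi_\sigma$ is convex. If $x\ge0$ and $|x-\lambda|\le w/\eta$, then $\psi_\sigma(x)\ge g(x)-C\sigma D$.*

*(iv) If $\mathbb E\xi=\lambda$ and $\theta\le1/2$, then $D=(1+O(\theta))\frac{\lambda^2}2\kappa(r)$, where $r=\operatorname{Var}(\xi)/\lambda^2$.*

*Proof.* The convexity in (iii) is the classical fact that Poisson averaging preserves log-concavity. Indeed, let $A(x)=\sum_Ne^{-\sigma f(N)}x^N/N!$. Then $A'(x)/A(x)$ is the mean of the nonincreasing function $e^{-\sigma\nabla f}$ under weights proportional to $e^{-\sigma f(N)}x^N/N!$. These distributions increase stochastically with $x$. So $\log A$ is concave, and $\psi_\sigma=(x-\log A)/\sigma$ is convex.

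For $y\in\{u,v\}$, (A.1) gives
$$
\log\frac{P_y(N)}{P_\lambda(N)}=(N-\lambda)\log\frac y\lambda-d(\lambda,y),\qquad0\le d(\lambda,y)\le\frac{\theta^2}\eta. \tag{A.7}
$$
Below, $x$ is as in (iii). This range contains $u$ and $v$, and $x\le C\lambda$ on it. By (A.1) and (A.4), $D\ge c\theta^2-\log2$. We can therefore fix $B\ge1$ such that $D\ge c\theta^2$ for $\theta>B$.

*Case $\theta>B$.* Part (i) holds by the choice of $B$. By (A.7), $|f|\le C\theta^2+Cw|N-\lambda|/\lambda$. Since $\mathbb E_\xi(N-\lambda)^2\le K\lambda+w^2$, we get $\mathbb E_\xi f^2\le C(\theta^2+\theta^4)$, which gives (ii).

By (A.6), $|\nabla f|\le\omega:=Cw/\lambda\le C$. Let $N'$ be an independent copy of $N$. Jensen's inequality and symmetry yield
$$
\mathbb E_xe^{-\sigma(f(N)-g(x))}\le\mathbb E_x\cosh\big(\sigma\omega(N-N')\big)=e^{2x(\cosh(\sigma\omega)-1)}\le e^{C\sigma^2\theta^2}.
$$
This gives (iii).

*Case $\theta\le B$.* For each $N$, the first term on the right of (A.7) is nonnegative for at least one of $u,v$. Hence
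$$
R\ge\eta e^{-B^2/\eta},\qquad\text{and so}\qquad f\ge-C,\quad f^2\le C(R-1)^2. \tag{A.8}
$$
Put $\Theta=(\xi-\lambda)/\sqrt\lambda$, $\mu_j=\mathbb E\Theta^j$ and $\zeta=(x-\lambda)/\sqrt\lambda$, and let $\Theta'$ be an independent copy of $\Theta$. The Poisson generating function gives
$$
\mathbb E_xR=\mathbb Ee^{\zeta\Theta},\qquad\mathbb E_xR^2=\mathbb E\exp\big(\zeta\Theta+\zeta\Theta'+(x/\lambda)\Theta\Theta'\big).
$$
Therefore
$$
\mathbb E_x(R-1)^2=\big(\mathbb Ee^{\zeta\Theta}-1\big)^2+\sum_{j\ge1}\frac{(x/\lambda)^j}{j!}\big(\mathbb E\,\Theta^je^{\zeta\Theta}\big)^2. \tag{A.9}
$$
At $x=\lambda$ this shows that $Q:=\mathbb E_\lambda(R-1)^2\ge\mu_1^2+\mu_2^2/2$.

Now $|\Theta|\le B$ and $|\zeta|\le B/\eta$. Thus $|\mathbb Ee^{\zeta\Theta}-1|$ and $|\mathbb E\Theta e^{\zeta\Theta}|$ are at most $C(|\mu_1|+\mu_2)$, while $|\mathbb E\Theta^je^{\zeta\Theta}|\le CB^j\mu_2$ for $j\ge2$. It follows from (A.9) that $\mathbb E_x(R-1)^2\le CQ$.

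Apply (A.2) to $\varphi=\log(1+\tau(R-1))$ with $0<\tau\le1/2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $\mathbb E_\xi(R-1)=Q$, we obtain $D\ge\tau Q-C\tau^2Q$. A small $\tau$ gives $D\ge cQ$. As $\mu_2\ge\eta\theta^2$, this proves (i). Together with (A.8) it also gives $\mathbb E_xf^2\le CD$, which proves (ii). Finally, $f\ge-C$ implies
$$
\mathbb E_xe^{-\sigma f}\le1-\sigma g(x)+C\sigma^2\mathbb E_xf^2,
$$
and (iii) follows.

*Proof of (iv).* Here $\mu_1=0$, $\mu_2=\lambda r\le\theta^2$ and $r\le K$. In particular $\kappa(r)$ is of exact order $r^2$. Let $W=((N-\lambda)^2-N)/2$. By (A.5), $R=\sum_j\mu_jC_j/\sqrt{j!}$, and the term with $j=2$ is $rW$. Hence
$$
\mathbb E_\lambda(R-1-rW)^2=\sum_{j\ge3}\frac{\mu_j^2}{j!}\le\theta^2\lambda^2r^2.
$$
For $N\ge1$ we have $2W\ge(N-1-\lambda)^2-2\lambda$, and $W>0$ at $N=0$. So $rW\ge-\lambda r\ge-1/4$. The function $\sqrt\kappa$ is Lipschitz on $[-1+c,\infty)$ for each $c>0$, and $D=\mathbb E_\lambda\kappa(R-1)$. By (A.8) and Minkowski's inequality,
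$$
\big|\sqrt D-\sqrt{\mathbb E_\lambda\kappa(rW)}\big|\le C\theta\lambda r.
$$

If $r\le\theta$, use $\kappa(z)=z^2/2+O(|z|^3)$, $\mathbb E_\lambda W^2=\lambda^2/2$ and $\mathbb E_\lambda|W|^3\le C(\lambda^2+\lambda^3)$. These give $\mathbb E_\lambda\kappa(rW)=\frac14\lambda^2r^2(1+O(\theta))$, while $\kappa(r)=\frac12r^2(1+O(\theta))$.

If $r>\theta$, then $\lambda\le\theta$. Since $\kappa(z)\le z^2$, the values $N\ne2$ contribute $O(\lambda^3r^2)$ to $\mathbb E_\lambda\kappa(rW)$. The value $N=2$ contributes $\frac12\lambda^2\kappa(r)+O(\lambda^3r^2)$. Both cases give (iv). ∎

The next lemma produces both the test and the least favourable prior.

**Lemma A.3.** *Let $0<t\le(1-3\eta)\ell$. There are admissible variables $\xi_i$ and numbers $a,b\ge0$ with the following properties. Put $s=a+b$, $J=\sum_iD_i$,*
$$
V_i(x)=a(x-\lambda_i)_++b(\lambda_i-x)_+,\qquad\phi_i=\mathbb EV_i(\xi_i)-D_i.
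$$

*(a) $v_i\le K\lambda_i$, where $K$ depends only on $\eta$.*

*(b) $\sum_i\mathbb E(\xi_i-\lambda_i)_+=\sum_i\mathbb E(\lambda_i-\xi_i)_+=t$.*

*(c) $J>0$, $\phi_i\ge0$, $\sum_i\phi_i=st-J$, and*
$$
g_i(x)\ge V_i(x)-\frac{\phi_i}{1-\eta}\qquad\text{for all }x\ge\eta\lambda_i. \tag{A.10}
$$

*(d) If $t>\Delta(\ell,L)$, then $J>L$. If $t\le(1-3\eta)\Delta(\ell,L)$, then $J\le L$.*

*Proof.* Parametrize an admissible variable by $\pi$, $z^+=\pi(v-\lambda)$ and $z^-=(1-\pi)(\lambda-u)$. The parameter set is closed and convex:
$$
\eta\le\pi\le1-\eta,\qquad z^+\ge0,\qquad0\le z^-\le(1-\eta)(1-\pi)\lambda.
$$
Mix two admissible variables, and then take the conditional expectation given the label "upper" or "lower". The result is the admissible variable with the averaged parameters. By Lemma A.1(a), $D$ is therefore convex in $(\pi,z^+,z^-)$. It is also finite and lower semicontinuous, and it tends to infinity with $z^+$ by (A.3).

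Minimize $\sum_iD_i$ subject to $\sum_iz_i^+\ge t$ and $\sum_iz_i^-\ge t$. The point with $\pi_i=\eta$ and $z_i^\pm=(1-\eta)^2\lambda_i$ satisfies both constraints with slack at least $\eta\ell$. At this point $\mathbb E\xi_i=\lambda_i$ and $\xi_i\le\lambda_i/\eta$, so its cost is at most $\ell/\eta$ by (A.1) and (A.4). Thus a minimizer $(\xi_i)$ and Lagrange multipliers $a,b\ge0$ exist.

Each $\xi_i$ minimizes $D-\mathbb EV_i$ over admissible variables. Comparison with the constant $\lambda_i$ gives $\phi_i\ge0$, and complementary slackness gives $\sum_i\phi_i=st-J$. If $J=0$, comparing means and variances shows that every $\xi_i$ equals $\lambda_i$, which contradicts $t>0$. So $st\ge J>0$.

Comparison with the slack point gives $J-st\le\ell/\eta-s(t+\eta\ell)$, whence $s\le\eta^{-2}$. With $m_i=\mathbb E\xi_i$ we then have
$$
d(m_i,\lambda_i)\le D_i\le\mathbb EV_i(\xi_i)\le\eta^{-2}(m_i+\lambda_i).
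$$
This bounds $m_i/\lambda_i$. Since $v_i\le m_i/\eta$, part (a) follows.

Fix a cell and drop its index. Mix $\xi$ with weight $1-\tau$ and an admissible $\xi'$ with weight $\tau$. Taking the conditional expectation given the label preserves $\mathbb EV$ and does not increase $D$. So $D-\mathbb EV$, evaluated at the mixture, is smallest at $\tau=0$. Its right derivative there can be computed term by term, by convexity and monotone convergence. This gives
$$
\mathbb E(g-V)(\xi')\ge\mathbb E(g-V)(\xi)=-\phi. \tag{A.11}
$$
For $x\ge\eta\lambda$, let $\xi'$ equal $x$ with probability $1-\eta$ and $\lambda$ otherwise. Since $g(\lambda)\le0=V(\lambda)$, we obtain (A.10). This completes (c).

Changing one value at a time in (A.11) shows that $v$ minimizes $g-V$ on $[\lambda,\infty)$ and that $u$ minimizes it on $[\eta\lambda,\lambda]$. By (A.6) and Jensen's inequality, $\mathbb Eg'(\xi)\le\log(m/\lambda)$ and $\mathbb E\,\xi g'(\xi)\ge m\log(m/\lambda)$. As $g'$ is nondecreasing,
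$$
g'(u)\le\log(m/\lambda)\le g'(v).
$$
Suppose that $\sum_iz_i^+>t$. Then $a=0$, so $b>0$ and $\sum_iz_i^-=t$. Some cell therefore has $m>\lambda$, and hence $v>\lambda$ and $g'(v)>0$. This contradicts the minimizing property of $v$. Similarly, if $\sum_iz_i^->t$, then $b=0$ and some cell has $u<\lambda$ and $g'(u)<0$, which is again a contradiction. This proves (b).

The first claim in (d) follows from (b) and the definition of $\Delta$. For the second, take a feasible family with deviation at least $(1-\eta)\Delta$, and apply $x\mapsto\eta\lambda_i+(1-\eta)x$ to its $i$th member. By thinning and adding Poisson counts, the new family $(\xi_i')$ is feasible. Its deviation is $t'\ge(1-\eta)^2\Delta\ge t/(1-\eta)$. By (A.2) and (A.10),
$$
L\ge\sum_i\mathbb Eg_i(\xi_i')\ge st'-\frac{st-J}{1-\eta}\ge J.\qquad∎
$$

In what follows, constants depend only on $\eta$ unless indicated otherwise.

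**Lemma A.4.** *In the setting of Lemma A.3, let $T=\sum_if_i(N_i)$, where the $N_i$ are independent Poisson variables with means $x_i$. If $x_i=\lambda_i$ for all $i$, then $P(T>J)\le e^{-J}$. If $x_i\ge\eta\lambda_i$ for all $i$ and*
$$
\sum_i(x_i-\lambda_i)_+=\sum_i(\lambda_i-x_i)_+=t'\ge(1+10\eta)t,
$$
*then $P(T\le J)\le e^{-cJ}$.*

*Proof.* In the first case $\mathbb Ee^T=1$, and Markov's inequality applies.

For the second, fix $\sigma\in(0,1]$ so that $C\sigma\le\eta$ in Lemma A.2(iii), and write $\psi=\psi_\sigma$. Consider one cell. We have $w>0$, since otherwise $g=0$ and $\phi=0$, and (A.10) would force $s=0$. Put $\gamma=\phi/(1-\eta)+\eta D$. As $\phi+D=\mathbb EV(\xi)\le sw$,
$$
\gamma\le\phi+2\eta(\phi+D)\le2sw.
$$
Let $x\ge\eta\lambda$. If $|x-\lambda|\le w/\eta$, then Lemma A.2(iii) and (A.10) give $\psi(x)\ge V(x)-\gamma$.

Otherwise, let $x_0$ be the point between $\lambda$ and $x$ at distance $w/\eta$ from $\lambda$, and put $\rho=\eta|x-\lambda|/w>1$. Since $\psi$ is convex and $\psi(\lambda)\le g(\lambda)\le0$,
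$$
\psi(x)\ge\rho\psi(x_0)\ge V(x)-\rho\gamma\ge V(x)-2\eta s|x-\lambda|.
$$
In both cases $\psi(x)\ge V(x)-2\eta s|x-\lambda|-\gamma$. Summing over the cells gives
$$
\sum_i\psi_i(x_i)\ge(1-4\eta)st'-(st-J)-2\eta st\ge J+\eta st\ge(1+\eta)J.
$$
Hence $P(T\le J)\le e^{\sigma J}\,\mathbb Ee^{-\sigma T}\le e^{-\sigma\eta J}$. ∎

We next pass from Poisson counts to the actual trials. The proof of (b) below is a multivariate form of the Charlier–Parseval method of Zacharovas and Hwang [21]. Han and Niles-Weed [11] use complex normal variables in a similar way for permutation mixtures.

**Lemma A.5.** *Retain each trial in a window of length $\ell$ independently with probability $1-\eta$, and let $U$ be the vector of retained cell counts. Define $\bar q$ and $h$ by (2.1). Let $\Pi$ be the distribution of independent Poisson counts with means $\beta_i=(1-\eta)\ell\bar q_i$, and let $0\le\varphi\le1$.*

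*(a) If the trials in the window are identically distributed, then $\mathbb E\varphi(U)\le C\,\mathbb E_\Pi\varphi$.*

*(b) In general, $\mathbb E\varphi(U)\le\eta^{-h/2}(\mathbb E_\Pi\varphi)^{1/2}$.*

*Proof.* (a) Given the total count $j$, the two distributions agree. Their ratio is therefore the ratio of a binomial to a Poisson probability, which equals $P_{\eta\ell}(\ell-j)/P_\ell(\ell)$ for $j\le\ell$. By Stirling's formula this is $O(\eta^{-1/2})$.

(b) Omit the cells with $\beta_i=0$, and let $G$ be the density of $U$ with respect to $\Pi$. Let the $Z_i$ be independent standard complex normal variables, and put
$$
Y_j=(1-\eta)\sum_iq_{ji}Z_i/\sqrt{\beta_i}
$$
for each trial $j$ in the window. For fixed $Z$,
$$
\mathbb E\prod_i(1+Z_i/\sqrt{\beta_i})^{U_i}e^{-\sqrt{\beta_i}Z_i}=\prod_j(1+Y_j)e^{-Y_j}.
$$
The monomials $z^j/\sqrt{j!}$ are orthonormal under the complex normal distribution. So (A.5), Parseval's identity and the inequality $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$ give
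$$
\mathbb E_\Pi G^2=\mathbb E\prod_j\big|(1+Y_j)e^{-Y_j}\big|^2\le\mathbb E\exp\sum_j|Y_j|^2.
$$
The covariance matrix of $(Y_j)$ is $(1-\eta)A$, where $A_{jj'}=\sum_iq_{ji}q_{j'i}/(\ell\bar q_i)$. The matrix $A$ is positive semidefinite and stochastic. Its eigenvalues $a_j$ therefore lie in $[0,1]$, and their sum is $h$. The last expectation equals
$$
\prod_j\big(1-(1-\eta)a_j\big)^{-1}\le\prod_j\eta^{-a_j}=\eta^{-h}.
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma A.6.** *For each window of length $\ell$ and each $L>0$, there is a nonrandomized test that uses only the trials in that window and has size at most $Ce^{-L}$. Its type II error is at most $2\eta^{-h/2}e^{-cL}$ whenever*
$$
\ell\|\bar q-p\|\ge(1+15\eta)\Delta(\ell,L). \tag{A.12}
$$

*Proof.* Put $t=(1+\eta)\Delta(\ell,L)$. Condition (A.12) implies
$$
(1-\eta)\ell\|\bar q-p\|\ge(1+10\eta)t.
$$
If $t>(1-3\eta)\ell$, this is impossible, and we use the test that never rejects.

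Otherwise Lemma A.3 applies and gives $J>L$. Obtain $N_i$ by adding an independent Poisson count with mean $\eta\lambda_i$ to $U_i$, and reject when $\sum_if_i(N_i)>J$. If $U$ had distribution $\Pi$, the $N_i$ would be independent Poisson variables with means
$$
x_i=(1-\eta)\ell\bar q_i+\eta\lambda_i.
$$
These equal $\lambda_i$ under $H_0$. Under (A.12) they satisfy the second set of conditions in Lemma A.4, with $t'=(1-\eta)\ell\|\bar q-p\|$. Lemmas A.4 and A.5 now bound the two errors by $Ce^{-L}$ and $\eta^{-h/2}e^{-cL}$.

To remove the randomization, reject when the conditional probability of rejection given the data exceeds $1/2$. This at most doubles each error. ∎

*Proof of Theorem 2.1.* Take $\eta=\delta/50$. For each integer $r\ge0$ with $2^r\le n$, form the grid consisting of $n$ and the multiples of $\lceil\eta2^{r-1}\rceil$ in $[0,n]$. Let $\mathcal I_r$ be the set of windows $(j_1,j_2]$ with endpoints in this grid and length between $2^{r-1}$ and $2^{r+2}$. Then $|\mathcal I_r|\le C_1n2^{-r}$.

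If a window has length $\ell\in[2^r,2^{r+1})$, rounding its endpoints outward or inward gives a member of $\mathcal I_r$. The rounding changes the length by at most $\eta\ell$.

To every window in these sets, of length $\ell'$ say, apply Lemma A.6 with
$$
L'=(1+\eta)\log\frac{Cn}{\alpha\ell'},
$$
where $C\ge3$ is the constant in the theorem, still to be chosen. Reject $H_0$ if any of these tests rejects. The size is at most
$$
C_2\sum_{2^r\le n}\frac n{2^r}\Big(\frac{\alpha2^{r+2}}{Cn}\Big)^{1+\eta}\le\frac{C_3\alpha}C,
$$
where $C_2$ and $C_3$ do not depend on $C$. This is at most $\alpha$ for large $C$.

Now consider a departure on $I$ that satisfies (2.3), and let $I'\supset I$ be the outward rounding. We mark quantities for $I'$ by a prime. The added trials have distribution $p$, so
$$
\ell'\|\bar q'-p\|=\ell\|\bar q-p\|,\qquad h'\le h+1\le2h.
$$
Since $L\ge\log3$, we have $L\le L'\le(1+\eta)L$. Lemma A.1(b) then gives $\Delta(\ell',L')\le(1+\eta)^2\Delta(\ell,L)$. As $(1+15\eta)(1+\eta)^2\le1+\delta$, condition (A.12) holds for $I'$. The type II error is thus at most $2\eta^{-h}e^{-cL}$, which is at most $\exp(Ch-cL)$ for large $C$. ∎

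*Proof of Theorem 2.2.* Write $L=L_n$ and take $\eta=\delta/50$. Choose $M=\lfloor n/\ell\rfloor\ge\alpha e^L/2$ disjoint windows of length $\ell$.

We first record a general bound. Suppose that $M$ independent and identically distributed blocks of data are observed under the null hypothesis. Under the alternative, one block, chosen uniformly, has instead a distribution with log-likelihood ratio $T$. Assume that $T\le(1-\eta)L$ with probability tending to one under that distribution. Put
$$
\Lambda=\frac1M\sum_{j=1}^Me^{T_j}\,\mathbf 1\{T_j\le(1-\eta)L\},
$$
where $T_j$ is computed from block $j$. Under the null hypothesis, $\Lambda$ has mean at most $1$ and variance at most $e^{(1-\eta)L}/M$. The power of any test $\varphi$ of size at most $\alpha$ is therefore at most
$$
\mathbb E_{H_0}(\varphi\Lambda)+o(1)\le\alpha+\big(\alpha e^{(1-\eta)L}/M\big)^{1/2}+o(1)=\alpha+o(1). \tag{A.13}
$$

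By passing to subsequences we may assume that $\ell$ is bounded or that $\ell\to\infty$.

Suppose that $\ell$ is bounded. Since $p_{\max}\to0$, there is eventually a set $A$ of cells with $\delta/2\le p(A)\le\delta$. Let $q$ be $p$ conditioned on $A$. Then $\|q-p\|\ge1-\delta\ge(1-\delta)\varepsilon^*$. The likelihood ratio on a window is at most $(2/\delta)^\ell$, so (A.13) gives the result.

Now let $\ell\to\infty$. Apply Lemma A.3 with $\ell'=(1+\eta)\ell$ in place of $\ell$, so that $\lambda_i=\ell'p_i$, and with
$$
t=(1-3\eta)\Delta\big(\ell',(1-2\eta)L\big).
$$
Then $J\le(1-2\eta)L$. By Lemma A.1(b),
$$
t/\ell'\ge(1-6\eta)\varepsilon^*(p,\ell,L),\qquad t\ge c\min(\ell',\sqrt{\ell'L}). \tag{A.14}
$$
We have $w_i\le K\lambda_i$. Lemma A.2(i) and $D_i\le L$ also give $w_i\le C\sqrt{\lambda_iL}$. Consequently
$$
\max_iw_i\le C\sqrt{p_{\max}}\;t. \tag{A.15}
$$

Take the $\xi_i$ independent, and replace $\xi_i$ by $\lambda_i$ in every cell with $D_i>p_{\max}^{1/4}L$. There are at most $p_{\max}^{-1/4}$ such cells. By (A.15), the replacement changes the two sums in Lemma A.3(b) by $o(t)$. Also $\sum_i\mathbb E(\xi_i-\lambda_i)^2\le2t\max_iw_i=o(t^2)$. Chebyshev's inequality yields
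$$
\sum_i\xi_i=\ell'+o_P(t),\qquad\sum_i(\lambda_i-\xi_i)_+=t+o_P(t).
$$
Define $q_i=\xi_i/\sum_{i'}\xi_{i'}$. Then
$$
\ell'\|q-p\|\ge\sum_i(\lambda_i-\xi_i)_+-\Big|\sum_i\xi_i-\ell'\Big|=t+o_P(t).
$$
By (A.14), $\|q-p\|\ge(1-\delta)\varepsilon^*(p,\ell,L)$ with probability tending to one.

Given $\xi$, let the $N_i$ be independent Poisson counts with means $\xi_i$. The log-likelihood ratio of their mixed distribution against means $\lambda_i$ is $T=\sum f_i(N_i)$, summed over the cells that were not replaced. Under the mixed distribution the summands are independent, and $\mathbb ET\le(1-2\eta)L$. By Lemma A.2(ii),
$$
\operatorname{Var}(T)\le CL\big(1+p_{\max}^{1/4}L\big)=o(L^2).
$$
Thus (A.13) applies to blocks of Poisson counts.

It remains to turn each block of counts into $\ell$ trials. List the counted items in random order and keep the first $\ell$. If there are too few, complete the list with independent draws from $p$. Fill the positions outside the $M$ windows with draws from $p$ as well. Null counts then produce exactly the distribution under $H_0$.

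In the exceptional block the total count is at least $\ell$ with probability tending to one, because $\sum_i\xi_i=(1+\eta+o_P(1))\ell$ and $\ell\to\infty$. Given $\xi$ and this event, the output is an independent sample of size $\ell$ from $q$. Any test for the original problem therefore has average power at most $\alpha+o(1)$ over the random window and the random $q$. Since $q$ has the required distance with probability tending to one, the theorem follows. ∎

*Proof of Corollary 2.1.* (i) Use the window tests from the proof of Theorem 2.1, and stop as soon as one of them rejects. Let $I'$ be the inward rounding of $(j_0,j_0+\ell]$. Then $(1-\eta)\ell\le\ell'\le\ell$, $h'=1$ and $L\le L'\le(1+2\eta)^2L$. Since $(1+15\eta)(1+2\eta)^2\le(1-\eta)(1+\delta)$, Lemma A.1(b) shows that (A.12) holds for $I'$. Lemma A.6 gives the claim.

(ii) Apply Theorem 2.2 to the test that rejects when $\nu\le n$. The event $\{\nu\le j_0+\ell\}$ implies rejection. It has the same probability whether the change is permanent or ends after $\ell$ trials. ∎

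*Proof of Theorem 2.3.* Replace $\xi_i$ by its conditional expectation given the indicator of $\{\xi_i>\lambda_i\}$. This preserves $\mathbb E\xi_i$ and $\mathbb E|\xi_i-\lambda_i|$, and by Lemma A.1(a) it does not increase the divergence.

For equiprobable cells, first replace the distribution of every $\xi_i$ by the average of the $k$ distributions. This preserves feasibility, by convexity, and it preserves the deviation. After the reduction to two values, each variable has mean $\lambda$ and satisfies $\mathbb E(\lambda-\xi)_+=\lambda\varepsilon$, where $\ell\varepsilon$ is the deviation. For $\varepsilon>0$, these are exactly the variables in the statement. ∎

*Proof of Theorem 2.4.* Write $\tilde\Delta=\ell\tilde\varepsilon$, $\lambda_*=\ell p_{\max}$ and $E=L\sqrt{1+\lambda_*}$, so that $E=o(\tilde\Delta)$. The function $F$ is convex, with $F(0)=0$ and $F(y)\ge cy^4$. Also $F(y)\le8y^4$ for $y\le1/2$.

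Taking all $y_i$ equal in (2.5) gives $\tilde\Delta\ge c\min\{\ell,(\ell^3L/\lambda_*)^{1/4}\}$. Hence $\ell L\le C\tilde\Delta E$ or $(\ell L)^{3/2}\le C\tilde\Delta^2E$. In either case
$$
\sqrt{\ell L}=o(\tilde\Delta). \tag{A.16}
$$

Let $H\ge-1$ have mean zero and $\mathbb E(-H)_+=y>0$. Then $\omega=P(H<0)\ge y$, and the Cauchy–Schwarz inequality gives
$$
\mathbb EH^2\ge\frac{y^2}{\omega(1-\omega)}\ge\chi(y). \tag{A.17}
$$
For $y\le1/2$, equality holds when $H=\pm2y$ with equal probabilities. For $y>1/2$, it holds when $H=-1$ with probability $y$ and $H=y/(1-y)$ otherwise. Denote this extremal variable by $H(y)$, and put $H(0)=0$. Fix $\eta$, and then a sufficiently small $\tau>0$.

*Lower bound.* Choose $(y_i)$ satisfying the constraint in (2.5), with $\sum_i\lambda_iy_i\ge(1-\eta)\tilde\Delta$. Set $y_i=0$ wherever $\sqrt{\lambda_i}\,y_i>\tau$. This reduces $\sum_i\lambda_iy_i$ by at most
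$$
\tau^{-3}\sqrt{\lambda_*}\sum_i\lambda_i^2y_i^4\le C\tau^{-3}E=o(\tilde\Delta).
$$
The variables $\xi_i=\lambda_i\{1+(1-\eta)H((1-\eta)y_i)\}$ are admissible, with mean $\lambda_i$, $v_i\le\lambda_i/\eta$ and $\theta_i\le C\tau$. By Lemma A.2(iv) and the convexity of $F$, their total divergence is at most $(1+C\tau)(1-\eta)L\le L$. Thus $\Delta\ge\{(1-\eta)^3-o(1)\}\tilde\Delta$.

*Upper bound.* Apply Lemma A.3 with $t=(1-3\eta)\Delta$, so that $\sum_iD_i\le L$. Call a cell *good* if $\theta_i\le\tau$ and $|m_i/\lambda_i-1|\le\tau$.

If $\theta_i>\tau$, Lemma A.2(i) gives $z_i^-\le\sqrt{\lambda_i}\,\theta_i\le C_\tau\sqrt{\lambda_*}\,D_i$. If $|m_i/\lambda_i-1|>\tau$, then (A.3) gives $z_i^-\le\lambda_i\le C_\tau D_i$. So the cells that are not good contribute at most $C_\tau E=o(\tilde\Delta)$ to $t=\sum_iz_i^-$. Furthermore, by (A.1), (A.3) and (A.16),
$$
\sum_i|m_i-\lambda_i|\le C\sum_i\sqrt{\lambda_iD_i}\le C\sqrt{\ell L}=o(\tilde\Delta).
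$$

Put $y_i=\mathbb E(1-\xi_i/m_i)_+$ in good cells and $y_i=0$ elsewhere. In a good cell, apply Lemma A.2(iv) with $m_i$, $\eta/2$ and $2K$ in place of $\lambda$, $\eta$ and $K$. Together with (A.3) and (A.17), this gives
$$
\tfrac12\sum_i\lambda_i^2F(y_i)\le(1+C\tau)L.
$$
By the convexity of $F$, it follows that $\sum_i\lambda_iy_i\le(1+C\tau)\tilde\Delta$. Since $z_i^-\le m_iy_i+|m_i-\lambda_i|$ in good cells, we conclude that
$$
(1-3\eta)\Delta=t\le\{1+C\tau+o(1)\}\tilde\Delta.
$$
Letting $\tau\to0$ and then $\eta\to0$ completes the proof. ∎

*Proof of Corollary 2.2.* (i) Put $\varepsilon_0=(LS^3/(4\ell^2))^{1/4}$. The numbers $y_i=(L/(4\ell^2S))^{1/4}p_i^{-1/3}$ tend to zero uniformly, and they eventually satisfy the constraint in (2.5). Hence $\tilde\varepsilon\ge\varepsilon_0$ eventually.

Conversely, take any $(y_i)$ satisfying that constraint. Cells with $y_i>\tau$ contribute at most $CL/(\tau^3\ell^2p_{\min})=o(\varepsilon_0)$ to $\sum_ip_iy_i$. In the remaining cells $F(y_i)\ge8(1-C\tau^2)y_i^4$. By Hölder's inequality they contribute at most
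$$
S^{3/4}\Big(\sum_{y_i\le\tau}p_i^2y_i^4\Big)^{1/4}\le(1+C\tau^2)\varepsilon_0.
$$
So $\tilde\varepsilon\sim\varepsilon_0$. Condition (2.6) holds because
$$
\Big(\frac{L\sqrt{\ell p_{\max}}}{\ell\varepsilon_0}\Big)^4=4\Big(\frac{Lp_{\max}^{2/3}}S\Big)^3\to0,\qquad
\Big(\frac L{\ell\varepsilon_0}\Big)^4=\frac{4L}{\ell^2Sp_{\min}^{4/3}}\Big(\frac{Lp_{\min}^{2/3}}S\Big)^2\to0.
$$
Theorem 2.4 now applies.

(ii) For a feasible two-valued family, (A.4) gives $\sum_i\mathbb E\,d(\xi_i,\lambda_i)\le L+k\log2$. Apply Pinsker's inequality to the two probability distributions $p_iP(\xi_i=x)$ and $xP(\xi_i=x)/\ell$ on pairs $(i,x)$. With Theorem 2.3, this yields $2\ell(\varepsilon^*)^2\le L+k\log2$.

Conversely, $\xi_i=\lambda_i(1\pm2\varepsilon)$ with equal probabilities has deviation $\ell\varepsilon$. By (A.4), its total divergence is at most $2\ell\varepsilon^2(1+O(\varepsilon^2))$. The two bounds match when $k=o(L)$ and $L=o(\ell)$. ∎
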